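# Planning in Factored MDPs of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored value functions are used in the hope that a large MDP becomes easy once its optimal value function is close to a sum of small terms. The algorithms known to achieve this also require a network of small induced width. We show that the width is irrelevant in the model of Koller and Parr, where any number of actions each modify a default transition model locally. For fixed locality parameters, we give a randomized polynomial-time algorithm that returns a decision-list policy with loss at most $28\varepsilon/(1-\gamma)^2+\eta$. Here $\varepsilon$ is the max-norm distance from the optimal value function to the span of the basis, and $\eta$ is a tolerance. The exponent 2 cannot be lowered unless NP = RP. The algorithm rests on a structure theorem: up to a constant times the Bellman error, the gain from acting greedily is determined by a bounded number of entries of the decision list. In sparse networks, $\varepsilon$ can be replaced by the approximation error *per variable*. We also show that the Bellman residual under uniform weights bounds the largest residual over all states, and we extend the planning result to any fixed number of default models.

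## 1 Introduction

A factored MDP describes exponentially many states by a dynamic Bayesian network (DBN). Its optimal value function $V^*$ generally has no short description, so one approximates it by a *factored value function*, a linear combination of basis functions that each read a few variables. The basic question is whether a good approximation, when it exists, lets us find a good policy efficiently.

Koller and Parr [10] studied the case in which every action changes a default DBN in a few places. They observed that greedy policies are then decision lists, and built a policy iteration algorithm on this fact. Their algorithm can oscillate, and its cost is exponential in the induced width of certain graphs. That width can be linear in the number of variables even if each variable has two parents.

Later work supplied guarantees but did not remove the width. Approximate linear programming estimates $V^*$ with weighted $L_1$ error $2\varepsilon/(1-\gamma)$, where $\varepsilon$ is the max-norm distance from $V^*$ to the span of the basis [3]. Its factored implementations use variable elimination [7, 17], as does the learning algorithm of Deng, Devic and Juba [5]. Partitioning the constraints avoids elimination but introduces a further error [12]. The guarantee for sampling them requires a distribution that depends on an optimal policy [4]. For general features, there are efficient methods if the values of *all* policies are nearly linear, with an error that grows as the square root of the number of features [13]. If only the optimal values are linear, the problem is hard even with two actions [8].

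Our main result answers the question for the model of [10]. In Section 4 we find, in polynomial time, a decision-list policy whose loss from a given start distribution is at most
$$\frac{28\,\varepsilon}{(1-\gamma)^2}+\eta .$$
The width and the number of actions are unrestricted. The constant does not depend on the number of variables or of basis functions. The sizes of the local domains enter only the running time. In Section 8 we show that the exponent 2 is optimal, even on instances where the approximate linear program is easy to solve.

The reason for tractability appears in Section 3. A small Bellman error forces a decision list to be close to a low-degree polynomial, and the values of such a list are nearly determined by a bounded number of its entries. We can guess those entries, add them to the reward of the *uncontrolled* process, and take one step of policy improvement.

The same structure has further consequences. In Section 5 we replace $\varepsilon$ by weaker, local measures of error, for which we know of no comparable guarantee even at bounded width. In Section 6 we justify the proposal of [10] to use uniform weights in place of the max norm, as a means of bounding the error. In Section 7 we allow several unrelated default models.

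## 2 Factored MDPs and factored value functions

A state is a vector $x\in\{0,1\}^n$. There is an explicitly listed set $A$ of actions, a discount factor $\gamma<1$, and a reward $R(x)$, given as a sum of functions with small domains and scaled so that $|R|\le1$. We write $H=1/(1-\gamma)$, and $\|\cdot\|$ denotes the max norm. We are given a start distribution $\nu$ from which we can sample. The *loss* of a policy $\pi$ is $\mathbb E_\nu[V^*-V^\pi]$.

Each transition matrix $P_a$ is given by a DBN in which the next-state variables are independent given the current state. There is a *default model* $P_d$, which may or may not be an action. The set of variables whose conditional distribution under $a$ differs from the default is $\mathit{Effects}[a]$.

For any function $V$ on states, let
$$Q^V_a=R+\gamma P_aV,\qquad \Delta_V=\max_{a\in A}Q_a^V-V .$$
We call $\Delta_V$ the *residual* and $\|\Delta_V\|$ the *Bellman error*. We use two standard facts, the second for any stationary, possibly randomized, policy $\pi$:
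$$V^*\le V+H\max_x\Delta_V(x),\qquad V-V^\pi=\sum_{k\ge0}\gamma^kP_\pi^k\,(V-Q^V_\pi).\tag{1}$$
Together they give
$$Q_\pi^V\ge\max_aQ^V_a-\xi\quad\Longrightarrow\quad V^*-V^\pi\le H(2\|\Delta_V\|+\xi).\tag{2}$$

A factored value function is $V=\sum_iw_ih_i$, where $h_i$ depends on a set of variables $\mathbf C_i$. With minima taken over such functions, let
$$\varepsilon=\min_V\|V^*-V\|,\qquad \beta^*=\min_V\|\Delta_V\| .$$
Then $\beta^*\le2\varepsilon$. Taking $V=0$ shows that $\beta^*\le1$, so a function attaining $\beta^*$ has $\|V\|\le2H$.

Let $\Gamma_a(\mathbf C)$ be the set of parents of $\mathbf C$ under $a$. Two parameters describe the locality of the problem.

- $D\ge1$ bounds the sizes of the sets $\mathbf C_i$ and $\Gamma_d(\mathbf C_i)$ and of the reward domains. Hence $g=V-Q^V_d$ is a polynomial of degree at most $D$.
- $t\ge1$ bounds the sizes of the sets $\mathbf T_a$, where $\mathbf T_a$ is the union of $\Gamma_a(\mathbf C_i)\cup\Gamma_d(\mathbf C_i)$ over the $\mathbf C_i$ that meet $\mathit{Effects}[a]$. All other terms cancel in $\delta_a=Q^V_a-Q^V_d$, so $\delta_a$ depends only on $\mathbf T_a$.

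Writing $M=\max_{a\in A}\delta_a$, we have
$$\Delta_V=M-g .\tag{3}$$

The running example of [10] is a chain with one action and one basis function per variable. It has $D=t=2$. These values do not change if each variable is given two arbitrary parents, although the width can then be linear in $n$.

We need one fact about polynomials, in the form familiar from Nisan and Szegedy [15]. Let $x\oplus B$ denote $x$ with the variables in $B$ flipped.

**Lemma 2.1:** *Let $p$ be a polynomial of degree at most $D$ whose values on a Boolean cube lie in an interval of length $\omega$. For any point $x$ and disjoint sets $B_1,\dots,B_s$,*
$$\Big|\sum_j\big(p(x\oplus B_j)-p(x)\big)\Big|\le D^2\omega .$$

**Proof:** Flip each set independently with probability $u$. The mean of $p$ is a polynomial $\varphi(u)$ of degree at most $D$ that maps $[0,1]$ into the same interval. The sum equals $\varphi'(0)$, and Markov's inequality for polynomials gives $|\varphi'(0)|\le D^2\omega$. ∎

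## 3 Truncating decision lists

A *conditional* consists of an action $a$, an assignment $\mathbf u$ to $\mathbf T_a$, and a real *bonus*. The decision list of $V$ contains all $L=\sum_a2^{|\mathbf T_a|}$ conditionals, with bonuses $\delta_a(\mathbf u)$, in order of decreasing bonus. The first conditional that $x$ satisfies names a greedy action and has bonus $M(x)$ [10].

We evaluate a list at $x$ by a *scan*, in the manner of the certificate-reading algorithm of Beals et al. [1]. In each round, take the first conditional that is not contradicted by the variables read so far, and read its variables. If $x$ satisfies it, the scan *succeeds* and stops. Otherwise the round *fails*.

The *$r$-round scan function* $G_r(x)$ is the bonus of the last conditional taken within $r$ rounds. (For an incomplete list, set it to 0 if the scan runs out of conditionals.) For a complete list sorted by bonus, $G_r$ is nonincreasing in $r$ and is at least $M$. It equals $M$ wherever the scan succeeds within $r$ rounds.

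Wherever the scan keeps failing, there is a small cube on which $M$ has a simple form.

**Lemma 3.1:** *Suppose that the scan of the list of $V$ at $x$ fails for $r$ rounds, with bonuses $\theta_1\ge\dots\ge\theta_r$. Then there are disjoint sets $B_1,\dots,B_r$, each of size at most $t$, with the following property. For $y\in\{0,1\}^r$, let $x^y$ be $x$ with $B_j$ flipped whenever $y_j=1$. If the first 1 of $y$ is in position $j$, then the scan at $x^y$ succeeds in round $j$, and $M(x^y)=\theta_j$. Moreover, for $r=D+1$,*
$$\theta_{D+1}-M(x)=-\sum_{y\in\{0,1\}^{D+1}}(-1)^{|y|}\,\Delta_V(x^y).\tag{4}$$

**Proof:** Let $B_j$ be the set of variables on which $x$ disagrees with the conditional of round $j$. None of them was read before round $j$, and all are read in that round. So the sets are disjoint.

Suppose that the first 1 of $y$ is in position $j$. Then $x^y$ agrees with $x$ on everything read before round $j$, so its scan reaches the same conditional. Flipping $B_j$ satisfies that conditional, and the later sets avoid its variables.

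For Eq. (4), note that $y\mapsto g(x^y)$ has degree at most $D$, so its alternating sum over $D+1$ coordinates is zero. In the alternating sum of $M(x^y)$, the terms whose first 1 is in a given position $j\le D$ cancel. What remains is $M(x)-\theta_{D+1}$. Now apply Eq. (3). ∎

Eq. (4) already shows that $G_{D+1}$ is within $2^{D+1}\|\Delta_V\|$ of $M$. More rounds make the constant absolute.

**Theorem 3.2:** *Let $V$ be a factored value function with Bellman error $\beta$, and let $r=5D^3$. Then $0\le G_r-M\le5\beta$ at every state.*

**Proof:** We need only consider a state $x$ whose scan fails for $r$ rounds. Let $\omega_j=\theta_j-M(x)$, a nonincreasing and nonnegative sequence. By Eq. (4), $\omega_{D+1}\le2^{D+1}\beta$.

Let $s=3D^2$ and $j+s\le r$. Consider the cube of vectors $y$ supported on positions $j+1,\dots,j+s$. On this cube $M(x^y)$ lies between $M(x)$ and $\theta_j$, so $g(x^y)$ lies in an interval of length $\omega_j+2\beta$. Starting from $y=0$, flipping any one coordinate raises $g$ by at least $\omega_{j+s}-2\beta$. Lemma 2.1 gives $s(\omega_{j+s}-2\beta)\le D^2(\omega_j+2\beta)$, that is,
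$$\omega_{j+s}-4\beta\le\tfrac13(\omega_j-4\beta).$$
Since $D+1+Ds\le r$, we can apply this $D$ times, starting at $j=D+1$. We obtain $\omega_r\le4\beta+3^{-D}(2^{D+1}-4)\beta\le5\beta$. ∎

Different states lead the scan to different conditionals, but only a few conditionals are ever reached.

**Lemma 3.3:** *The $r$-round scan function of any list is also the $r$-round scan function of a sublist of length at most $K=\binom{rt}{t}$.*

**Proof:** Keep the conditionals that are taken within $r$ rounds at some state. Deleting the others does not change the first $r$ rounds of any scan.

Let $X_i$ be the set of literals of the $i$th conditional kept. Fix one scan that takes it within $r$ rounds, and let $Y_i$ contain the negations of the literals read before it is taken. Then $|X_i|\le t$, $|Y_i|\le(r-1)t$, $X_i\cap Y_i=\emptyset$, and $X_i\cap Y_j\ne\emptyset$ for $i<j$. By Frankl's skew form of the Bollobás theorem [6], a sequence of pairs with these intersection properties and with sizes at most $a$ and $b$ has length at most $\binom{a+b}{a}$. ∎

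These results shorten the description of the *gain* from acting. The policy itself may still need the whole list, since a state where the scan fails may have its only good action far down.

## 4 Planning

By Eq. (3), a function with small Bellman error nearly satisfies $V=R+M+\gamma P_dV$. It is therefore close to the value of the default model with reward $R+M$. Section 3 gives polynomially many candidates for an approximation to $M$, and the default model can be evaluated by simulation. This suggests the following algorithm, with parameters $r$ and $0<\eta\le1$. Its middle steps are a form of rollout [18].

1. **Guess.** Enumerate all lists of at most $K=\binom{rt}t$ conditionals whose bonuses are multiples of $\eta/(16H^2)$ in $[-5H,5H]$. Carry out steps 2 and 3 for the $r$-round scan function $G$ of each list.
2. **Evaluate.** Let $W=(I-\gamma P_d)^{-1}(R+G)$. For each action $a$ and each assignment $\mathbf u$ to $\mathbf T_a$, choose any state $x$ consistent with $\mathbf u$. Estimate $\gamma(P_aW-P_dW)(x)$ to within $\eta/(8H)$.
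3. **Improve.** Sort all $L$ conditionals by these estimates, obtaining a decision-list policy.
4. **Select.** Estimate the value of each resulting policy from $\nu$ to within $\eta/4$, and return the best.

Each estimate averages simulated returns of size $O(H^2)$, truncated after $O(H\log(2H/\eta))$ steps. By Hoeffding's inequality and a union bound, we can make all estimates accurate with probability at least $0.99$ in total time
$$(2LH/\eta)^{O(K)}\cdot\mathrm{poly}(\text{size of the MDP}).\tag{5}$$
All guarantees below hold on this event. We analyze the algorithm in a form that we can reuse.

**Lemma 4.1:** *Let $U$ be any function with $\|U\|\le2H$. Suppose that*

- *for each $a\in A$, the function $Q^U_a-Q^U_d$ is within $\zeta$ of some function of $\mathbf T_a$, and*
- *some $r$-round scan function $G$ satisfies $P_a|U-Q^U_d-G|\le\alpha$ at every state, for all $a\in A\cup\{d\}$.*

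*Then the returned policy has loss at most $(2\|\Delta_U\|+4\zeta)H+4\gamma\alpha H^2+\eta$.*

**Proof:** Since $\|U-Q_d^U\|\le5H$, clipping the bonuses to $[-5H,5H]$ preserves the second hypothesis. Rounding them replaces $\alpha$ by $\alpha'=\alpha+\eta/(16H^2)$. By Lemma 3.3, the resulting $G$ is enumerated in step 1. For this $G$,
$$U-W=\sum_{k\ge0}\gamma^kP_d^k\,(U-Q_d^U-G),$$
so $\|P_a(U-W)\|\le\alpha'H$ for all $a\in A\cup\{d\}$.

The estimate for $(a,\mathbf u)$ is thus within $2\gamma\alpha'H+\eta/(8H)$ of $Q^U_a-Q^U_d$ at the chosen state. At any other state consistent with $\mathbf u$, the error is larger by at most $2\zeta$. The policy of step 3 therefore satisfies the premise of Eq. (2) for $U$, with
$$\xi=4\zeta+4\gamma\alpha'H+\eta/(4H).$$
Its loss from every state is at most $(2\|\Delta_U\|+4\zeta)H+4\gamma\alpha H^2+\eta/2$. Step 4 loses at most another $\eta/2$. ∎

**Theorem 4.2:** *For fixed $D$ and $t$, the algorithm with $r=5D^3$ runs in time polynomial in the size of the MDP, $1/(1-\gamma)$ and $1/\eta$. With probability at least $0.99$, it returns a decision-list policy with loss at most*
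$$\frac{14\,\beta^*}{(1-\gamma)^2}+\eta\;\le\;\frac{28\,\varepsilon}{(1-\gamma)^2}+\eta .$$

**Proof:** Let $U=V$ attain $\beta^*$, so that $\zeta=0$. Lowering all bonuses of its list by $\frac52\beta^*$ gives the scan function $G=G_r-\frac52\beta^*$. By Eq. (3) and Theorem 3.2, $\|g-G\|\le\frac72\beta^*$. Lemma 4.1 bounds the loss by $2\beta^*H+14\gamma\beta^*H^2+\eta$. Finally, $H+\gamma H^2=H^2$. ∎

The algorithm never uses the basis functions. It needs only a simulator for the actions and the default model, the sets $\mathbf T_a$, and the number $D$. It therefore competes with the best basis having these parameters.

## 5 Beyond the max norm

A small max-norm error is a strong requirement, because errors in different parts of a large system add up. An action, however, touches only one part. In this section $e$ bounds the sizes of the sets $\mathit{Effects}[a]$. We write $Q^*_a=Q_a^{V^*}$ and $g^*=V^*-Q^*_d=\max_a(Q^*_a-Q^*_d)$.

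### 5.1 Error per variable

Define
$$\|f\|_{\rm loc}=\max_{x,i}|f(x)-f(x\oplus\{i\})|,\qquad\varepsilon_{\rm loc}=\min_V\|V^*-V\|_{\rm loc},$$
with the minimum again over factored value functions. Always $\varepsilon_{\rm loc}\le2\varepsilon$. If the error is spread evenly over the system, $\varepsilon_{\rm loc}$ can be smaller by a factor of order $n$.

**Theorem 5.1:** *Suppose that each variable has at most $c$ children in the default DBN. Then the policy returned in Theorem 4.2 also has loss at most*
$$2^{D+2}(3e+t+tc)\,\frac{\varepsilon_{\rm loc}}{(1-\gamma)^2}+\eta .$$

**Proof:** Let $V$ attain $\varepsilon_{\rm loc}$, and let $f=V^*-V$. We apply Lemma 4.1 to $U=V^*$, which has zero residual, and to the scan function $G_r$ of the list of $V$.

The next states under $a$ and $d$ can be coupled to differ in at most $e$ variables. Hence $Q^*_a-Q^*_d-\delta_a=\gamma(P_a-P_d)f$ is bounded by $\zeta=e\varepsilon_{\rm loc}$. It follows that $\|M-g^*\|\le\zeta$.

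The default successors of two states that differ in one variable can be coupled to differ in at most $c$ variables. Hence $g^*-g=f-\gamma P_df$ satisfies $\|g^*-g\|_{\rm loc}\le(1+c)\varepsilon_{\rm loc}$.

Since $\Delta_V=(M-g^*)+(g^*-g)$, flipping at most $t$ variables changes $\Delta_V$ by at most $(2e+t+tc)\varepsilon_{\rm loc}$. Pair the terms of Eq. (4) that differ only in $y_1$. This gives
$$0\le G_r-M\le G_{D+1}-M\le2^D(2e+t+tc)\,\varepsilon_{\rm loc}.$$
We may therefore take $\alpha=\zeta+2^D(2e+t+tc)\varepsilon_{\rm loc}$. As $\zeta\le\alpha$, the loss is at most $4\alpha H^2+\eta$, which gives the claim. ∎

### 5.2 Noisy dynamics

Even $\varepsilon_{\rm loc}$ can be large because of a few extreme states, such as a state of a large network in which no machine needs repair. Noise makes such states rare, and we then need no basis at all. Let $\varepsilon_{\rm adv}$ be the least $\zeta$ such that each $Q^*_a-Q^*_d$ is within $\zeta$ of a function of $\mathbf T_a$. Here the $\mathbf T_a$ may be any given sets of size at most $t$.

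**Theorem 5.2:** *Suppose that all conditional probabilities in the default DBN are at least $\lambda>0$. With $r=e+\lceil\lambda^{-t}\ln(16H^3/\eta)\rceil$, the algorithm returns a policy with loss at most $4\varepsilon_{\rm adv}H^2+2\eta$.*

**Proof:** Take $U=V^*$ and $\zeta=\varepsilon_{\rm adv}$. Let $\delta_a$ be the approximating functions, which we may clip to $[-2H,2H]$. Form $M$ and $G_r$ from their sorted list. Then $\|M-g^*\|\le\zeta$. The difference $G_r-M$ is at most $4H$, and is zero where the scan succeeds.

Draw a state from $P_a(\cdot\mid x)$, where $a\in A\cup\{d\}$, and scan it. Given the earlier rounds, a round whose newly read variables avoid $\mathit{Effects}[a]$ succeeds with probability at least $\lambda^t$. All but at most $e$ rounds are of this kind. So all $r$ rounds fail with probability at most $(1-\lambda^t)^{r-e}\le\eta/(16H^3)$. Now apply Lemma 4.1 with $\alpha=\zeta+\eta/(4H^2)$. ∎

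For fixed $e$, $t$ and $\lambda$, the running time in Eq. (5) is quasi-polynomial. Sparse sampling [9], which assumes nothing, takes time exponential in $H$.

## 6 Error bounds from uniform weights

Koller and Parr proposed uniform weights as a tractable stand-in for the max norm. To assess the result, they computed $\max_x\Delta_V(x)$ by variable elimination. General weighted-norm bounds involve ratios of state distributions [14], which can be as large as $2^n$ here. For decision lists, a polynomial factor suffices.

Let $\|\cdot\|_2$ be the root mean square under uniform weights. Let $N$ be the number of sets of variables contained in the domain of some term of $g$. This is at most the total size of the tables for $R$, the $h_i$ and the $P_dh_i$. Put $\Lambda=2^{(D+1)(1+t/2)}\sqrt N$.

**Theorem 6.1:** *Every factored value function satisfies $\max_x\Delta_V(x)\le\Lambda\|\Delta_V\|_2$.*

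**Proof:** Suppose first that the scan at $x$ succeeds within $D+1$ rounds. The states that agree with $x$ on the variables read form a subcube of measure at least $2^{-(D+1)t}$. On this subcube $M$ is constant, so $\Delta_V$ is a combination of at most $N$ parity functions. By Cauchy–Schwarz and Parseval's identity, $|\Delta_V(x)|$ is at most $\sqrt N$ times the root mean square over the subcube. Hence
$$|\Delta_V(x)|\le2^{(D+1)t/2}\sqrt N\,\|\Delta_V\|_2 .\tag{6}$$

Now suppose that the scan fails for $D+1$ rounds. The left side of Eq. (4) is nonnegative, so $\Delta_V(x)\le\sum_{y\ne0}|\Delta_V(x^y)|$. By Lemma 3.1, Eq. (6) applies to every term of this sum. ∎

**Corollary 6.2:** *Let $\pi$ be greedy for $V$, and let $\mu=(1-\gamma)\sum_k\gamma^k\nu P_\pi^k$ be its discounted state distribution. The loss of $\pi$ is at most*
$$\frac{\Lambda\|\Delta_V\|_2-\mathbb E_\mu\Delta_V}{1-\gamma}.$$

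**Proof:** Average the two parts of Eq. (1) over $\nu$, add them, and apply Theorem 6.1. ∎

The two kinds of weights contrasted in [10] thus play complementary roles. The weights of the current policy check that it earns what $V$ predicts. Uniform weights check that no other policy earns more. Both terms can be estimated by sampling, at any width and whichever algorithm produced $V$.

## 7 Several default models

Some problems have actions, such as a global reset, that change every variable. We now allow $m$ unrelated default models $d_1,\dots,d_m$. Each action is assigned to one of them, and each model has at least one action. We define $\delta_a$ and $\mathbf T_a$ relative to the assigned model, and let $D$ bound the domains for all $m$ models. A global action can serve as its own default.

Let $g_b=V-Q^V_{d_b}$, and let $M_b$ be the maximum of $\delta_a$ over the actions assigned to $d_b$. Then $\Delta_V=\max_b(M_b-g_b)$, so
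$$\text{for every }x\text{, some }b\text{ has }|g_b(x)-M_b(x)|\le\|\Delta_V\| .\tag{7}$$
The index $b$ varies with $x$ in an unknown way, so Section 3 no longer applies.

### 7.1 Covering the cube by polynomials

In the first lemma we identify a point of the cube with its set of ones.

**Lemma 7.1:** *For all $r,D\ge1$ there is a constant $C_1$ such that every polynomial $p$ of degree at most $D$ satisfies one of the following.*

1. *There are disjoint sets $B_1,\dots,B_r$ with $|p(B_j)|>1$ for all $j$.*
2. *There is a set $S$ of at most $rD$ variables such that $|p(B)|\le C_1$ for all $B$ disjoint from $S$.*

**Proof:** Put $\kappa=\frac12(4r)^{-D}$, $\tau=\kappa^2/(8rD^2)$ and $C_1=2^{D+1}/(\kappa\tau^D)$. Assume that the second alternative fails. For $B$ disjoint from $I$, let
$$\partial_Ip(B)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,p(B\cup J).$$

We choose disjoint sets $I_1,\dots,I_r$ in turn. At step $j$, fix the variables of $I_1,\dots,I_{j-1}$ to zero. Among sets $I$ of at most $D$ remaining variables, let $I_j$ maximize $\tau^{-|I|}\|\partial_Ip\|$, with the norm taken under this restriction. Write $f_j=\partial_{I_j}p$, and let $N_j$ be its norm.

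Comparison with $I=\emptyset$ gives $N_j>\tau^DC_1$. Comparison with $I_j\cup\{i\}$ shows that flipping one variable changes $f_j$ by at most $\tau N_j$. (If $|I_j|=D$, then $f_j$ is constant.) Take a set at which $|f_j|=N_j$, and delete from it the at most $rD$ elements of $I_1\cup\dots\cup I_r$. The resulting set $Z_j$ has $|f_j(Z_j)|\ge N_j/2$.

Let $Y_j$ contain each element of $Z_j$ independently with probability $u$. The mean of $f_j(Y_j)$ is a polynomial $\varphi(u)$ of degree at most $D$. The extremal property of Chebyshev polynomials gives $|\varphi(1)|\le(4r)^D\max_{[0,1/r]}|\varphi|$. We can therefore fix $u=u_j\le1/r$ with $|\mathbb Ef_j(Y_j)|\ge\kappa N_j$.

Apply Lemma 2.1 separately to the positive and the negative differences. It shows that $\sum_i|f_j(B\oplus\{i\})-f_j(B)|\le4D^2N_j$ at every $B$. The Efron–Stein inequality then gives
$$\operatorname{Var}f_j(Y_j)\le\tfrac14\cdot\tau N_j\cdot4D^2N_j=\tau D^2N_j^2 .$$
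By Chebyshev's inequality, $|f_j(Y_j)|\ge\kappa N_j/2>2^D$ except with probability at most $1/(2r)$.

Since $\sum_ju_j\le1$, we can couple the $Y_j$ to be disjoint, by assigning each variable independently to at most one of them. By a union bound, some outcome has $|f_j(Y_j)|>2^D$ for all $j$. For each $j$, some $J_j\subseteq I_j$ then has $|p(Y_j\cup J_j)|>1$. The sets $Y_j\cup J_j$ are disjoint. ∎

The next proof applies Markov's inequality at the maximizer of an auxiliary polynomial. We take this idea from Kothari, Kovacs-Deak, Wang and Yang [11], who use it for two polynomials with complementary zero sets.

**Lemma 7.2:** *There is a constant $C_2=C_2(m,D)$ with the following property. Suppose that $p_1,\dots,p_m$ have degree at most $D$, and that $\min_b|p_b(x)|\le1$ for all $x$. Then some $p_b$ satisfies $|p_b|\le C_2$ on a subcube that fixes at most $14m^2D^3$ variables.*

**Proof:** Let $x^*$ maximize $\prod_b(1+p_b^2)$, and choose $b$ with $|p_b(x^*)|\le1$. Let $q$ be the product of the other factors, scaled so that $q(x^*)=1$. It has degree at most $2mD$, and maximality gives $q\,(1+p_b^2)\le2$ everywhere. Thus $0\le q\le2$, and $q<2/5$ wherever $|p_b|>2$.

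If $r$ disjoint sets $B_j$ have $|p_b(x^*\oplus B_j)|>2$, then Lemma 2.1 applied to $q$ gives $3r/5\le8m^2D^2$. This is false for $r=14m^2D^2$. Lemma 7.1, applied with this $r$ to $B\mapsto p_b(x^*\oplus B)/2$, gives the claim with $C_2=2C_1$. ∎

### 7.2 Planning with several defaults

We turn these subcubes into a tree by a robust version of the Nisan–Smolensky degree reduction (see [2, 11]). Put $C_3=(1+C_2)^D$.

**Lemma 7.3:** *Let $V$ be a factored value function, and let $\beta>\|\Delta_V\|$. There is a decision tree of depth at most $mD(mt+14m^2D^3)$ in which each leaf carries an index $b$ and a number $\theta$ such that $|g_b-\theta|\le C_3\beta$ throughout the leaf.*

**Proof:** At each node we maintain counters $k_b$, and polynomials $p_b$ on the subcube of the node, such that
$$\deg p_b\le D-k_b,\qquad|g_b-p_b|\le\beta_b-\beta,\qquad\text{where }\beta_b=(1+C_2)^{k_b}\beta .$$
At the root, $k_b=0$ and $p_b=g_b$. If some $k_b=D$, then $p_b$ is a constant $\theta$, and the node becomes a leaf.

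Otherwise, for $b=1,\dots,m$ in turn, take the first conditional in the list for $M_b$ that is consistent with everything fixed so far, and fix its variables so as to satisfy it. This fixes at most $mt$ variables and makes each $M_b$ a constant $\theta_b$. On the resulting subcube, Eq. (7) gives $\min_b|p_b-\theta_b|/\beta_b\le1$.

Lemma 7.2 now yields an index $b$, and an assignment $\sigma$ to at most $mt+14m^2D^3$ of the node's free variables, such that
$$|p_b(x|\sigma)-\theta_b|\le C_2\beta_b$$
for all $x$ in the node. Here $x|\sigma$ is $x$ overwritten by $\sigma$.

Query the variables of $\sigma$. In every resulting subcube, replace $p_b(x)$ by $p_b(x)-p_b(x|\sigma)+\theta_b$, and increase $k_b$ by one. Monomials that avoid the queried variables cancel, and all others lose degree. The values change by at most $C_2\beta_b$. Both invariants are therefore preserved. Each path has at most $mD$ such stages. ∎

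**Theorem 7.4:** *For fixed $m$, $D$ and $t$, a randomized algorithm running in time polynomial in the size of the MDP, $H$ and $1/\eta$ returns, with probability at least $0.99$, a polynomial-time policy with loss at most $4C_3\,\varepsilon H^2+\eta$.*

**Proof:** Enumerate the polynomially many trees of the depth in Lemma 7.3, with leaf numbers on the grid of Section 4. A tree defines a function $G$, given by its leaf numbers, and a transition matrix $P$, which follows the default model named at the current leaf. Let $W=(I-\gamma P)^{-1}(R+G)$.

The policy of the tree estimates $Q^W_a$ at the current state for every $a$, and takes the best action. It uses enough fresh simulations that the expected largest error is at most $\eta/(8H)$. We select among these policies as in step 4.

Let $V$ attain $\beta^*$, and put $\beta=\beta^*+\eta/(16C_3H^2)$. Clip and round the tree of Lemma 7.3. At each state, $V-R-\gamma PV$ equals the $g_b$ named at its leaf. Hence $\|V-W\|\le\alpha H$, where $\alpha=C_3\beta+\eta/(16H^2)$. Eq. (2) applies with $\xi=2\gamma\alpha H+\eta/(4H)$, and bounds the loss of this tree's policy by $2C_3\beta^*H^2+\eta/2$. Selection adds at most $\eta/2$, and $\beta^*\le2\varepsilon$. ∎

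## 8 A matching lower bound

By Eq. (2), the greedy policy of the best factored value function has loss at most $4\varepsilon H$. Our guarantee has one more factor of $H$. Minimizing the Bellman error exactly is NP-hard [16], but that does not exclude finding an equally good policy by other means. We show that the extra factor is unavoidable. The use of Hamming distance to a unique satisfying assignment follows Kane et al. [8]. Their MDP is accessed through a simulator, whereas ours is given explicitly.

**Theorem 8.1:** *Fix $k$ and $0<\sigma\le1$. Suppose that a randomized algorithm, running in time polynomial in the size of the MDP and in $H$, returns with probability at least $2/3$ a polynomial-time policy with loss at most*
$$(n+|A|)^k\,\varepsilon H^{2-\sigma}+1 .$$
*Then NP = RP. This holds even for deterministic MDPs with one default model, $D=1$ and $t=3$.*

**Proof:** Take a 3-CNF formula with $v$ variables and $q\ge2$ clauses. The state consists of an assignment $x\in\{0,1\}^v$, clock bits $c_1,\dots,c_{q-1}$, and a bit $y$. Set $c_0=1$ and $c_q=0$. The reward is $y$, and the basis is $1,y,x_1,\dots,x_v$. The default model is
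$$x'=x,\qquad y'=0,\qquad c_j'=c_{j-1}(1-c_{q-1}).$$

Call clause $j$ *active* if $c_{j-1}=1$ and $c_j=0$. Every state has an active clause. From any state, the clock reaches zero within $q$ steps. From then on it activates the clauses one at a time, cyclically.

There are two kinds of action. Action *flip*$(i)$ sets $x_i'=1-x_i$. For each literal $\ell$ of clause $j$, action *check*$(j,\ell)$ sets $y'=1$ if clause $j$ is active and $\ell$ is true. All other updates follow the default. Call a step a *miss* if it leads to $y'=0$. The return of a trajectory is
$$y+\gamma H-\gamma\sum_{s\ge0}\gamma^s\,\mathbf 1[\text{step }s\text{ is a miss}].$$

Suppose that the formula has a unique satisfying assignment $z$. Every flip is a miss. Once the clock is cycling, $q$ consecutive steps without a miss therefore leave $x$ unchanged and verify all clauses, which forces $x=z$.

Let $\rho$ be the Hamming distance from $x$ to $z$. We can flip our way to $z$ and never miss again, for a total of $\rho$ misses. Conversely, every trajectory has at least $\rho$ misses in its first $(v+1)q$ steps. Either it reaches $z$ in that time, which takes $\rho$ flips, or it misses in each of $v$ periods. Thus the least discounted number of misses lies between $\gamma^{(v+1)q}\rho$ and $\rho$. Since $y+\gamma H-\gamma\rho$ is in the span of the basis,
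$$\varepsilon\le v(v+1)q/H .$$

Start at the all-zero state, and let $H$ be a multiple of $q$. A trajectory that avoids $z$ for $H$ steps misses in each of $H/q$ periods, and each such miss costs at least $\gamma^H\ge1/4$. A policy that avoids $z$ for $H$ steps with probability $p$ thus has loss at least $pH/(4q)-v$.

Neither $n$ nor $|A|$ depends on $H$. We can therefore choose $H$ polynomial in the size of the formula so that
$$(n+|A|)^k\,v(v+1)q\,H^{1-\sigma}+1+v\le H/(8q).$$
The promised policy then has $p\le1/2$. Running it for $H$ steps and testing each assignment visited finds $z$ with overall probability at least $1/3$. This procedure never accepts an unsatisfiable formula. By Valiant and Vazirani [19], distinguishing uniquely satisfiable from unsatisfiable 3-CNF formulas in randomized polynomial time implies NP = RP. ∎

In these instances each $Q^V_a-V$ is a sum of single-variable terms and at most one term on three variables. The cost network of every action has induced width at most 2, so the approximate linear program can be solved exactly in polynomial time [7]. Its solution still cannot be converted efficiently into a policy with a smaller exponent.

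## 9 Discussion and future work

In the model of Koller and Parr, a good factored approximation to $V^*$ is enough for polynomial-time planning. The width of the network plays no role, the approximation constant is absolute, and the exponent of the horizon is optimal. Decision lists were introduced in [10] to store policies. They also constrain which value functions can have a small residual, and both the planning algorithm and the bound from uniform weights come from that constraint.

The results have limitations. The exponent in Eq. (5) is large even for small $D$ and $t$, and the one in Section 7 is larger. These theorems settle a complexity question and do not give practical planners, although Corollary 6.2 is cheap to evaluate. The returned policy is also selected for a given start distribution. One of the candidates is good from every state, but we do not identify it.

Several questions remain. We do not know whether the running time can be reduced to $f(D,t)$ times a fixed polynomial, or whether the time in Theorem 5.2 can be made polynomial. It would also be valuable to find an analogue of Theorem 3.2 when many local actions are taken at once under a shared budget, so that the gain is a sum of several top entries of the list.
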